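\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Reg}{\mathit{Regret}}
\allowdisplaybreaks

\begin{document}

\title{Bounded Regret Recommendation Learning without a Synthetic Controls Oracle: A Necessary and Sufficient Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kang and Kumar showed that repeatedly arriving users can all have bounded regret if an oracle supplies exact synthetic control weights and sufficiently many users of each taste arrive sufficiently often. We remove the oracle, and we replace the arrival assumption by a necessary and sufficient condition. For every bounded class of mean rewards with Gaussian noise, and every arrival sequence, we characterize the achievable regret up to constants by the expected maximum of an explicit Gaussian process. One algorithm, which knows nothing about the arrivals, is within constants of every policy that gives each user her stand-alone UCB guarantee up to logarithmic factors. For the factor model in which only the rank is known, it follows that a noisy rating history of length $\Theta(\ln n)$ is necessary and sufficient to replace the oracle for a user who arrives $n$ times. We find the exact threshold when one user is much more active than the others. The sufficient conditions hold for sub-Gaussian noise and unbounded classes, and they imply the bounded regret result of Kang and Kumar.
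\end{abstract}

\section{Introduction}\label{sec:intro}

A recommender that serves the same users many times gets part of its exploration for free. When a user consumes her favorite item, the system also learns something about how other users would like that item. With enough information of this kind, regret stays bounded over an infinite horizon. For linear contextual bandits with known features and i.i.d.\ contexts, this was established in \cite{hao,wu,papini}.

Kang and Kumar \cite{kk} extended these results to hidden covariates and uneven arrivals. Their main result, Proposition~1 of \cite{kk}, bounds every user's regret under two assumptions. The first is an oracle that returns exact synthetic control weights \cite{abadie}. The second asks that, by a user's $n$th arrival, $d$ fans of each arm have arrived a large multiple of $\ln n$ times, where $d$ is the feature dimension. Three issues remain.
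\begin{enumerate}[wide,labelindent=0pt]
\item[\textit{Issue (1):}] Exact weights cannot be computed from finitely many noisy ratings. It is unclear whether bounded regret survives without the oracle, and how much data it then takes.
\item[\textit{Issue (2):}] The assumptions are only sufficient. The necessary conditions known for i.i.d.\ contexts do not cover arrival rates of different orders.
\item[\textit{Issue (3):}] When the assumptions fail, the best achievable regret is unknown.
\end{enumerate}

We resolve these issues as follows.
\begin{enumerate}[wide,labelindent=0pt]
\item[-] For issue (1), we show that knowing the rank of the reward matrix is enough, provided that users have $C\ln n$ noisy ratings of existing items, with an explicit $C$. The order $\ln n$ is necessary, so no fixed finite history can do the oracle's job forever (Theorem~\ref{thm:factor}).
\item[-] For issue (2), we give a necessary and sufficient condition for bounded regret. It covers every arrival sequence and every bounded model class, with no linearity, convexity or smoothness assumption (Theorem~\ref{thm:main}(c)).
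\item[-] For issue (3), the quantity in that condition bounds the regret from both sides at every horizon. A single algorithm is therefore optimal up to constants that depend neither on the model class nor on the arrivals (Theorem~\ref{thm:main}(a), (b), (d)).
\end{enumerate}

Section~\ref{sec:prelim} gives the background. Sections~\ref{sec:model}, \ref{sec:alg} and \ref{sec:analysis} present the model, the algorithm and its analysis. Section~\ref{sec:sc} specializes the results to synthetic controls. Conclusions and related works follow, and the proofs are in Section~\ref{sec:proofs}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Bounded regret with a synthetic control oracle}\label{sec:kk}

Let $A$ be the set of users who share their data and $M$ the set of arms, both finite, with $|M|\ge2$. User $j$ has mean reward $\mu_{j,m}$ and gap $\Delta_{j,m}$ on arm $m$. Let $A_m$ be the set of users whose optimal arm is $m$.

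In \cite{kk}, $\mu_{j,m}$ is linear in observed and unobserved factors of user $j$. For a spanning set $E$ of $d$ other users, the oracle returns weights $a$ with
\begin{equation}\label{eq:sc}
\mu_{j,m}=\sum_{i\in E}a_i\mu_{i,m}.
\end{equation}
Assumption~2 of \cite{kk} provides such a set $E\subseteq A_m$ whose members, at the $n$th arrival of $j$, have each arrived at least\footnote{The threshold $q_{ij,m}(n)$ of \cite{kk} is the larger root $y$ of $y-B\ln y=16c^2\Delta_{j,m}^{-2}\ln(n/d)$, where $B>0$, so it exceeds \eqref{eq:kk} for large $n$. We read the assumption as it is used there: it concerns the time of $j$'s $n$th arrival, the $d$ users are spanning, and $c$ bounds the $\ell_1$ norms of the oracle's weights.}
\begin{equation}\label{eq:kk}
16c^2\Delta_{j,m}^{-2}\ln(n/d)\ \text{ times, with probability }1-O(n^{-2}),\qquad c\ge\|a\|_1 .
\end{equation}
Proposition~1 of \cite{kk} concludes that the expected regret of $j$ is bounded.

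\subsection{Gaussian anti-concentration}

Besides standard maximal inequalities, we use one external result.

\begin{lemma}[Nazarov's inequality \cite{cck}]\label{lem:naz}
Let $G_1,\dots,G_n$ be jointly Gaussian, with arbitrary means and with variances at least $\sigma^2>0$. For all $x\in\mathbb R$ and $\delta>0$,
$\PP(x<\max_iG_i\le x+\delta)\le\delta(\sqrt{2\ln n}+2)/\sigma$.
\end{lemma}

\section{The main model}\label{sec:model}

\subsection{Rewards model}

Besides the arms $M$, there is a finite and possibly empty catalog $M_0$ of existing items. Ratings of these items form the history from which a synthetic control method would be fitted. A \emph{cell} is a pair $e\in\mathcal E=A\times(M\cup M_0)$, and $D=|\mathcal E|$.

The $k$th observation of cell $e$ is $\mu_e+\omega_e(k)$. The noise variables are independent, centered and $1$-sub-Gaussian. ``Gaussian noise'' means that they are $N(0,1)$. Put $W_e(k)=\sum_{l\le k}\omega_e(l)$.

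The recommender knows only a class $\Theta\subseteq\mathbb R^{\mathcal E}$ containing $\mu$. The class is arbitrary. Our two main examples are:
\begin{itemize}
\item the \emph{oracle class}, which consists of all matrices satisfying the relations \eqref{eq:sc} returned by the oracle;
\item the \emph{factor class} $\Theta_{d,R}=\{\nu:\operatorname{rank}\nu\le d,\ \max_e|\nu_e|\le R\}$ with $R\le\infty$, for which no features and no weights are given.
\end{itemize}

For $\nu\in\Theta$ and $m\in M$, let $\Delta_{j,m}(\nu)=\max_{m'\in M}\nu_{j,m'}-\nu_{j,m}$ and $\gamma_{j,m}(\nu)=\min\{1,\Delta_{j,m}(\nu)\}$. We write $\Delta_{j,m}=\Delta_{j,m}(\mu)$. Except in Proposition~\ref{prop:safe}, each user $j$ is assumed to have a unique optimal arm $m_j^*$ under $\mu$. Other members of $\Theta$ may have ties. The smallest and largest positive gaps of $\mu$ are $\Delta_{\min}$ and $\Delta_{\max}$.

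\subsection{User arrivals and objective}

A \emph{schedule} is an arbitrary deterministic sequence of events $t=1,2,\dots$. An event is either the arrival of a user, who pulls the arm recommended to her, or a \emph{catalog play}, which yields one observation of a cell in $A\times M_0$. An initial history is a block of catalog plays at the start. Random schedules that are independent of the noise are handled by conditioning.

Let $N_j(T)$ count the arrivals of $j$ up to time $T$, and let $N_{j,m}(T)$ count her pulls of $m$. Define
\[
\Reg_j(T)=\sum_{m\in M}\Delta_{j,m}N_{j,m}(T),\qquad \Reg(T)=\sum_{j\in A}\Reg_j(T).
\]
A necessary condition must exclude policies that simply guess $\mu$. We ask that each user keep, up to logarithmic factors, the guarantee she would get by opting out and running UCB \cite{auer}. This is a loose form of the sub-UCB property of \cite{lattimore}.

\begin{definition}\label{def:safe}
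A policy is \emph{safe} if there are $K,\rho\ge0$ such that, under Gaussian noise,
\[
\gamma_{j,m}(\nu)^2\,\E_\nu N_{j,m}(T)\le K\ln^\rho(3+N_j(T))
\]
for all $\nu\in\Theta$, all schedules and all $j,m,T$. The policy may be randomized and may know the schedule in advance.
\end{definition}

\subsection{The condition for bounded regret}

The cells $(i,m_i^*)$ and the cells of $A\times M_0$ are called \emph{free}. Let $q_e(t)$ be the number of observations that cell $e$ would have at time $t$ if all recommendations were optimal. It equals $N_i(t)$ for $e=(i,m_i^*)$, the number of catalog plays for $e\in A\times M_0$, and zero otherwise.

\emph{Epoch} $b\ge0$ of user $j$ consists of her arrivals $2^b,\dots,2^{b+1}-1$. Let $q^{j,b}$ be the vector $q(t)$ just before this epoch starts, and put $\lambda_b=b+2$.

Fix $H\ge1$, and let $h_e=h_e(\nu)$ be $\nu_e-\mu_e$ clipped to $[-H,H]$. The number $H$ appears only in the analysis. For bounded $\Theta$ we take $H$ so large that no clipping occurs. For a vector $k$ of counts, define
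\[
\Lambda(k,\nu)=\sum_e\Big(\tfrac12k_eh_e^2-h_eW_e(k_e)\Big).
\]
With Gaussian noise and no clipping, this is the log-likelihood ratio of $\mu$ against $\nu$. Finally, write $\gamma_j(\nu)=\gamma_{j,m_j^*}(\nu)$. It measures what $j$ would lose by pulling $m_j^*$ if the truth were $\nu$.

\begin{definition}\label{def:phi}
With $\ln0=-\infty$, the \emph{shortfall} of user $j$ in epoch $b$ is
\[
X_{j,b}=\sup_{\nu\in\Theta}\Big\{\ln\big(2^b\gamma_j(\nu)^2\big)-\Lambda(q^{j,b},\nu)\Big\}.
\]
For $p\ge0$, let
\[
\Phi_j^p(T)=\E\max_{b:\,2^b\le N_j(T)}\big(X_{j,b}-p\ln\lambda_b\big)^+ .
\]
\end{definition}

An empty maximum of positive parts is zero. The first term of $X_{j,b}$ is the evidence that user $j$ needs against $\nu$, and the second is the evidence available for free. Neither involves a policy. Our condition is that, for some $p$, every $\Phi_j^p(T)$ is bounded in $T$.

\section{CC-UCB algorithm}\label{sec:alg}

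The Counterfactually Certified UCB (CC-UCB) algorithm tests whether the pooled data certify an arm as optimal for the arriving user. If no arm is certified, she runs UCB on her own data. Consider an arrival of user $j$ in her epoch $b$.

\smallskip\noindent\textit{\textbf{Pooled data.}} For each cell $e$, the test uses the mean $\overline Y_e$ of its first $k_e$ observations, where $k_e$ is chosen as follows.
\begin{itemize}
\item For $e=(j,m)$ with $m\in M$, $k_e$ is the current number of observations.
\item For $e\in A\times M_0$, $k_e$ is the number of observations at the start of the epoch.
\item For $e=(i,m)$ with $i\ne j$ and $m\in M$, $k_e$ is the number of observations at the start of the epoch if this is more than half of $i$'s arrivals at that time. Otherwise $k_e=0$.
\end{itemize}
Put $Q(\nu)=\frac12\sum_{e:k_e>0}k_e(\overline Y_e-\nu_e)^2$.

\smallskip\noindent\textit{\textbf{Counterfactual certificate.}} The algorithm has one parameter $\bar p\in[0,\infty]$. Let $p_b=\min\{\bar p,\ln\lambda_b\}$, $\theta_b=(1-1/\lambda_b)^2$, and
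\[
\tau_b(\gamma)=\ln(2^b\gamma^2)+
\begin{cases}
(4D+2)\ln\lambda_b,&\gamma\ge2^{-b/4},\\
-p_b\ln\lambda_b,&0<\gamma<2^{-b/4}.
\end{cases}
\]
Arm $m$ is \emph{certified} if
\begin{equation}\label{eq:cert}
\theta_bQ(\nu)\ge\tau_b(\gamma_{j,m}(\nu))\quad\text{for every }\nu\in\Theta\text{ with }\gamma_{j,m}(\nu)>0 .
\end{equation}
The positive margin for large gaps makes the errors summable. The negative margin for small gaps avoids exploration that safety does not require.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{CC-UCB$(\bar p)$}
\For{each arrival, of a user $j$ in her epoch $b$}{
\eIf{some arm satisfies \eqref{eq:cert}}{
Recommend any such arm\;}{
Recommend an arm maximizing $\overline Y_{j,m}+w_b(k_{j,m})$, where $w_b(r)=4\sqrt{\lambda_b/r}$ and untried arms have index $+\infty$\;}}
\end{algorithm}

\section{Analysis of CC-UCB}\label{sec:analysis}

Constants $C$ may depend on $D$, $H$, $\Delta_{\min}$, $\Delta_{\max}$ and the numerical parameters of the statement at hand ($p,a,\varepsilon,K,\rho$). They do not depend otherwise on $\Theta$, and they never depend on $\bar p$, the schedule or $T$. The symbol $\Xi$ denotes a nonnegative random variable with $\E\Xi\le C$ that is the same for all epochs, arrivals and $\nu$. Both $C$ and $\Xi$ may change from line to line.

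The first lemma calibrates the certificate.

\begin{lemma}\label{lem:peel}
Let $W$ have independent centered $1$-sub-Gaussian increments, and let $x>0$. Let $V$ be the maximum of $W(k)^2/(2k)$ over the integers $k\in[x,2^{b+1}x]$. Then $\E e^{\theta_bV}\le\lambda_b^4$.
\end{lemma}

It follows that each user's regret is logarithmic in her own number of arrivals, however the others arrive.

\begin{proposition}\label{prop:safe}
Let $\mu\in\Theta$, with ties allowed. If $\gamma=\gamma_{j,m}(\mu)>0$ and $N=N_j(T)\ge1$, then CC-UCB satisfies
\[
\E N_{j,m}(T)\le1+|M|+\gamma^{-2}\Big(73+36\log_2N+\sum_{b:\,2^b\le\min\{N,\gamma^{-4}\}}\lambda_b^{4D+p_b}\Big).
\]
In particular, CC-UCB$(\bar p)$ is safe for every finite $\bar p$.
\end{proposition}

For $\bar p=\infty$ the bound is $36\gamma^{-2}\log_2N+\gamma^{-2-o(1)}$ as $\gamma\to0$. Its second term is slightly larger than Definition~\ref{def:safe} allows.

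The next two lemmas carry the upper bound. Lemma~\ref{lem:key} replaces the actual data, which depend on the mistakes of all users, by the free data. This costs a term of order $\ln\lambda_b$. Lemma~\ref{lem:slack} shows that, for large gaps, such a term changes the expected shortfall only by constants.

\begin{lemma}\label{lem:key}
There is $p_0=p_0(D,H,\Delta_{\min},\Delta_{\max})\ge0$ such that CC-UCB satisfies
\[
\Reg_j(T)\le\Xi+C\max_{b:\,2^b\le N_j(T)}\ \sup_{\nu:\gamma_j(\nu)>0}\Big(\tau_b(\gamma_j(\nu))+p_0\ln\lambda_b-\Lambda(q^{j,b},\nu)\Big)^+ .
\]
\end{lemma}

\begin{lemma}\label{lem:slack}
Assume Gaussian noise. Define $X'_b$ like $X_{j,b}$, with the supremum restricted to $\gamma_j(\nu)\ge2^{-b/4}$. For every $a\ge0$, uniformly in $B$,
\[
\E\max_{b\le B}(X_b'+a\ln\lambda_b)^+\le C+3\,\E\max_{b\le B}(X'_b-a\ln\lambda_b)^+ .
\]
\end{lemma}

\begin{theorem}\label{thm:main}
Assume Gaussian noise and let $\Theta$ be any bounded class. The following hold for every schedule.
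\begin{enumerate}[label=(\alph*)]
\item If $\bar p\ge p+p_0$, then CC-UCB$(\bar p)$ has $\E\Reg_j(T)\le C(1+\Phi_j^p(T))$ for all $j$ and $T$.
\item For every safe policy there is $p=p(\rho,D,H)$ such that $\Phi_j^p(T)\le C(1+\E\Reg(T))$ for all $j$ and $T$.
\item Some safe policy has bounded expected regret at $\mu$ if and only if
\[
\max_{j\in A}\ \sup_T\ \Phi_j^p(T)<\infty\quad\text{for some }p\ge0 .
\]
\item For every safe policy $\pi$ and all $T$,
$\ \E\Reg^{\mathrm{CC\text{-}UCB}(\infty)}(T)\le C\big(1+\E\Reg^{\pi}(T)\big)$.
\end{enumerate}
\end{theorem}

Away from the critical case, the condition reduces to a comparison of means. Define the \emph{free information}
\[
I_{j,b}(\nu)=\tfrac12\sum_eq^{j,b}_eh_e(\nu)^2,\qquad J_{j,b}=\inf\{I_{j,b}(\nu):\nu\in\Theta,\ \gamma_j(\nu)>0\}.
\]

\begin{corollary}\label{cor:first}
Let $\Theta$ be any class, bounded or not.
\begin{enumerate}[label=(\alph*)]
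\item Let the noise be sub-Gaussian and the schedule possibly random. For all $\bar p$ and $\varepsilon>0$, CC-UCB satisfies
\[
\E\Reg_j(T)\le C\Big(1+\sum_b\PP\big(2^b\le N_j(T),\ J_{j,b}<(1+\varepsilon)\ln2^b\big)\Big).
\]
\item Let the noise be Gaussian and the policy safe. For each $\nu\in\Theta$ with $\gamma_j(\nu)>0$ there is $C_\nu$ such that, whenever $2^b\le N_j(T)$,
\[
\ln2^b-\tfrac12\sum_eq_e^{j,b}(\nu_e-\mu_e)^2\le C_\nu\big(\ln\lambda_b+\E\Reg(T)\big).
\]
\end{enumerate}
\end{corollary}

In the critical case the noise in Definition~\ref{def:phi} matters. Suppose that $I_{j,b}(\nu)=\ln2^b+O(1)$ for a fixed $\nu$ with $\gamma_j(\nu)>0$. Then $X_{j,b}$ is at least a Gaussian variable with bounded mean and variance of order $b$. By Theorem~\ref{thm:main}(b), every safe policy has regret $\Omega(\sqrt{\ln N_j(T)})$.

\section{Synthetic controls with and without the oracle}\label{sec:sc}

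Fix $j$, an arm $m\ne m_j^*$ and $\kappa>0$. A set $\mathcal C$ of free cells is a \emph{$\kappa$-control} for $(j,m)$ if, for all $\eta\in(0,1)$ and $\nu\in\Theta$,
\[
\nu_{j,m}-\mu_{j,m}\ge(1-\eta)\Delta_{j,m}\quad\Longrightarrow\quad\sum_{e\in\mathcal C}(\nu_e-\mu_e)^2\ge(1-\eta)^2/\kappa^2 .
\]

\begin{lemma}\label{lem:control}
Let the noise be sub-Gaussian and the schedule possibly random. Suppose that each $m\ne m_j^*$ has a $\kappa$-control $\mathcal C$, with $\kappa$ and $\mathcal C$ depending on $m$, such that for some $\varepsilon>0$,
\begin{equation}\label{eq:arr}
\sum_b\PP\Big(\min_{e\in\mathcal C}q_e^{j,b}<(2+\varepsilon)\kappa^2\ln2^b\Big)<\infty .
\end{equation}
Then user $j$ has bounded expected regret under CC-UCB, for every $\bar p$.
\end{lemma}

\subsection{With the oracle}

\begin{corollary}\label{cor:oracle}
In the oracle class, a relation \eqref{eq:sc} with $E\subseteq A_m$ makes $E\times\{m\}$ a $\kappa$-control for every positive $\kappa\ge\|a\|_2/\Delta_{j,m}$. Hence CC-UCB has bounded regret under the assumptions of \cite{kk}.
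\end{corollary}

Compared with \eqref{eq:kk}, condition \eqref{eq:arr} lowers $16\|a\|_1^2$ to $(2+\varepsilon)\|a\|_2^2$. It also allows failure probability $(\ln n)^{-1-\varepsilon}$ in place of $n^{-2}$.

\subsection{Without the oracle}

Now let $\Theta=\Theta_{d,R}$. Borrowing a term from \cite{cmc}, an \emph{anchor} for $(j,m)$ is a pair $E\subseteq A_m$, $F\subseteq M_0$ with $|E|=|F|=d$ such that the submatrix $G=\mu_{E,F}$ is invertible. Put $a^\top=\mu_{j,F}G^{-1}$ and $v=G^{-1}\mu_{E,m}$. The vector $a$ holds the weights that an oracle would return. Define
\begin{equation}\label{eq:anchor}
\kappa=\|G^{-1}\|_{\rm op}+\frac{\sqrt{(1+\|a\|_2^2)(1+\|v\|_2^2)}}{\Delta_{j,m}},\qquad
\mathcal C=\big((E\cup\{j\})\times(F\cup\{m\})\big)\setminus\{(j,m)\}.
\end{equation}
The algorithm is given none of $E,F,a,v,\kappa$.

\begin{theorem}\label{thm:factor}
Let $\Theta=\Theta_{d,R}$ and fix a user $j$.
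\begin{enumerate}[label=(\alph*)]
\item \emph{Sufficiency.} Let the noise be sub-Gaussian. If every $m\neq m_j^*$ has an anchor for which \eqref{eq:arr} holds with the values \eqref{eq:anchor}, then $j$ has bounded expected regret under CC-UCB.
\end{enumerate}
For the other two parts, let the noise be Gaussian and the schedule deterministic, with $N_j(t)\to\infty$. Assume that the entries of $\mu$ lie in $[\underline\mu,\overline\mu]\subset(0,\infty)$, that $R\ge2\overline\mu^2/\underline\mu$, and that not all users have the same optimal arm.
\begin{enumerate}[label=(\alph*),start=2]
\item \emph{Necessity.} Suppose that a safe policy has bounded expected regret, and let $m\ne m_j^*$. At the $n$th arrival of $j$, each of the following is $\Omega(\ln n)$: the number of catalog plays of $j$, the total number of arrivals of $A_m$, and the total number of catalog plays of $A_m$.
\item \emph{Exact threshold.} Let $R<\infty$, and suppose that every user has an anchor for each of her suboptimal arms. Suppose that $q_e(t)/\ln N_j(t)\to\alpha_e\in(0,\infty)$ for every free cell $e\ne(j,m_j^*)$. Summing over these cells, let
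\[
J^*=\min\Big\{\tfrac12\sum_e\alpha_e(\nu_e-\mu_e)^2:\ \nu\in\Theta,\ \max_{m\in M\setminus\{m_j^*\}}\nu_{j,m}\ge\nu_{j,m_j^*}=\mu_{j,m_j^*}\Big\}.
\]
If $J^*>1$, all users have bounded expected regret under CC-UCB. If $J^*<1$, every safe policy has $\E\Reg(T)=\Omega(\ln N_j(T))$.
\end{enumerate}
\end{theorem}

Thus the logarithmic arrival rates of \cite{kk} remain sufficient without the oracle, with a different constant, once the catalog history is logarithmic too.

\section{Conclusions}

Bounded regret does not need a synthetic controls oracle. It needs the free observations to keep pace with the logarithm of each user's own number of arrivals, and Theorem~\ref{thm:main} makes this requirement exact.

The results have limits. The two-sided theorem assumes Gaussian noise and a bounded class, and its lower bound concerns total regret. The constants $C$ are not optimized, so we improve the hypotheses of \cite{kk} and do not claim to improve its numerical bound. The factor class needs the rank to be known. For that class, \eqref{eq:cert} is a nonconvex problem, and we make no claim of computational efficiency.

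\section{Related works}

The closest work is \cite{kk}, whose model we extend. Earlier, Jung, Kannan and Lutz \cite{jung} gave bounded regret to a free rider whose context is a known combination $a$ of other agents' contexts. They need about $8\|a\|_2^2\Delta^{-2}\ln t$ samples of each arm from each agent, with failure probability $O((\ln t)^{-2-\varepsilon})$. Their algorithm also reads the others' data in doubling epochs. Both papers assume exact weights.

For a single learner with unstructured arms, Degenne, Garcelon and Perchet \cite{dgp} study free observations that arrive at a linear rate. Gur and Momeni \cite{gur} allow arbitrary arrivals and describe the minimax regret by a log-sum-exp of the observation counts. In those models the free observations are exogenous. Here they depend in part on the recommendations made to other users, and they bear on a user's arms only through $\Theta$.

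Bounded regret in structured bandits is studied in \cite{lm,jun}, and its relation to the Graves--Lai constant \cite{gl} is discussed in \cite{kk24}. Unknown representations with i.i.d.\ contexts are treated in \cite{tir22,tir23}. In these settings every optimal action is observed a linear number of times, so the thresholds studied here do not arise.

Several of our tools are standard. Exploiting when a likelihood test succeeds, and exploring otherwise, is the design of \cite{gl,dsk}. Its combination with a base algorithm appears in \cite{tir22}. The level $\ln(n\Delta^2)$ goes back to Lai \cite{lai}. Lemma~\ref{lem:peel} is a peeling argument as in \cite{gc}, and the lower bound builds on the change of measure of Lai and Robbins \cite{lr}. Recovering an entry from anchor rows and columns is the basis of causal matrix completion \cite{cmc}.

\section{Proofs}\label{sec:proofs}

Suprema over $\nu$ are measurable: on each branch of $\tau_b$ the functions are continuous in $\nu$, so countable dense subsets suffice. We write $|\cdot|$ for the Euclidean norm of a vector. Note that $\theta_b\ge1/4$ and $1-\theta_b\le2/\lambda_b$.

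\begin{proof}[Proof of Lemma~\ref{lem:peel}]
Write $\lambda=\lambda_b$ and $\beta=1-1/\lambda$. Since $e^\lambda\ge2^{b+1}$, the range of $k$ is covered by $\lambda^2$ intervals of the form $[y,e^{1/\lambda}y]$. On each of them, the sub-Gaussian maximal inequality gives
\[
\PP\Big(\max_{k\le e^{1/\lambda}y}|W(k)|\ge\sqrt{2yu}\Big)\le2\exp(-ue^{-1/\lambda})\le2e^{-\beta u}.
\]
Hence $\PP(\beta V\ge u)\le2\lambda^2e^{-u}$. So $\beta V$ is stochastically dominated by $\ln(2\lambda^2)$ plus a standard exponential variable. Therefore $\E e^{\beta^2V}\le2\lambda^2/(1-\beta)=2\lambda^3\le\lambda^4$.
\end{proof}

\noindent\textit{\textbf{Noise bounds used below.}} Fix $j$ and $b$. Throughout epoch $b$, each count $k_e$ used by the algorithm is zero or lies in a deterministic interval $[x_e,2^{b+1}x_e]$. For the arms of $j$, take $x_e=1$. For catalog cells, take $x_e=q_e^{j,b}$. For the arms of $i\ne j$, take half the number of arrivals of $i$ at the start of the epoch. The count $q_e^{j,b}$ is also zero or in this interval.

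Let $V_{e,b}$ be the maximum in Lemma~\ref{lem:peel} for $W_e$ and $x_e$, with $V_{e,b}=0$ if $x_e=0$. These variables are independent across $e$, and $Q(\mu)\le\sum_eV_{e,b}$ throughout the epoch. By Markov's inequality, for every real $u$,
\begin{equation}\label{eq:level}
\PP\big(\theta_bQ(\mu)\ge u\text{ at some arrival in epoch }b\big)\le\lambda_b^{4D}e^{-u}.
\end{equation}

Next, for any random variables $U_b$ and any $c>0$,
\begin{equation}\label{eq:unif}
\E e^{cU_b}\le C\lambda_b^a\ \text{ for all }b\quad\Longrightarrow\quad U_b\le\tfrac{a+2}{c}\ln\lambda_b+\Xi\ \text{ for all }b.
\end{equation}
To see this, take $\Xi=c^{-1}\ln(1+\sum_b\lambda_b^{-a-2}e^{cU_b})$ and apply Jensen's inequality. Writing $q=q^{j,b}$, we obtain for all $e$ and $b$:
\begin{align}
V_{e,b}&\le C\ln\lambda_b+\Xi,\label{eq:n1}\\
(W_e(q_e+x)-W_e(q_e))^2/x&\le C\ln\lambda_b+\Xi&&(1\le x\le2^{b+1}),\label{eq:n2}\\
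|W_e(k)-W_e(q_e)|-|k-q_e|&\le C\ln\lambda_b+\Xi&&(k\ge0).\label{eq:n3}
\end{align}
The first two follow from Lemma~\ref{lem:peel} and \eqref{eq:unif}. For \eqref{eq:n3}, apply Ville's inequality to the walk run forward and backward from the deterministic index $q_e$, with both signs. The supremum over $k$ of the left side then exceeds $u$ with probability at most $4e^{-2u}$, and \eqref{eq:unif} applies. The coefficients of $\ln\lambda_b$ in \eqref{eq:n1}--\eqref{eq:n3} are absolute constants.

\begin{proof}[Proof of Proposition~\ref{prop:safe}]
Call epoch $b$ of $j$ \emph{good} if $|W_{j,m'}(r)|/r\le w_b(r)/2$ for all $m'\in M$ and $1\le r\le2^{b+1}$. It fails to be good with probability at most $|M|2^{b+2}e^{-2\lambda_b}$. So the number $N_j^{\rm bad}$ of arrivals in such epochs satisfies $\E N_j^{\rm bad}\le|M|\sum_b4^{b+1}e^{-2(b+2)}\le|M|$.

Let $N^{\rm cert}_{j,m}$ count the arrivals of $j$ up to time $T$ at which $m$ is certified. Since $\mu\in\Theta$, certification implies $\theta_bQ(\mu)\ge\tau_b(\gamma)$. By \eqref{eq:level},
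\[
\E N^{\rm cert}_{j,m}\le\sum_{b:\,2^b\le N}2^b\lambda_b^{4D}e^{-\tau_b(\gamma)}
\le\gamma^{-2}\Big(1+\sum_{b:\,2^b\le\min\{N,\gamma^{-4}\}}\lambda_b^{4D+p_b}\Big).
\]
Suppose that the UCB rule selects $m$ in a good epoch, after $r\ge1$ earlier pulls of $m$. Then every arm has been tried, and
\begin{equation}\label{eq:ucb}
\mu_{j,m}+\tfrac32w_b(r)\ge\mu_{j,m'}+\tfrac12w_b(k_{j,m'})\qquad(m'\in M).
\end{equation}
Taking $m'$ optimal gives $r\le36\lambda_b/\gamma^2$. So for $1\le n\le N$, the number of pulls of $m$ in the first $n$ arrivals of $j$ is at most
\[
1+36\gamma^{-2}(2+\log_2n)+N_j^{\rm bad}+N_{j,m}^{\rm cert}.
\]
Taking expectations with $n=N$ proves the bound. For finite $\bar p$, the sum in the bound is polylogarithmic in $N$, which gives safety.
\end{proof}

Since $p_b\le\ln\lambda_b$, the last display also shows the following, uniformly in $\bar p$. For every user $i$ and every $n\le N_i(T)$,
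\begin{equation}\label{eq:crude}
\#\{\text{suboptimal pulls in the first $n$ arrivals of $i$}\}\le C\ln(2+n)+\Xi .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Fix $m\ne m_j^*$. Consider the last arrival of $j$ up to time $T$ that lies in a good epoch and at which the UCB rule selects $m$. Let $r$ be the number of earlier pulls of $m$ by $j$, with $r=0$ if there is no such arrival. Then
\[
N_{j,m}(T)\le r+1+N_j^{\rm bad}+N_{j,m}^{\rm cert}\le r+\Xi .
\]
It remains to bound $r$ when $r\ge1$. Let $b$ be the epoch of this arrival and $k$ the vector of counts used at it. Write $\lambda=\lambda_b$ and $q=q^{j,b}$.

\emph{Step 1: exploration is balanced.} Taking $m'=m_j^*$ in \eqref{eq:ucb} gives $\frac32w_b(r)\ge\Delta_{\min}$. For any $m'$, \eqref{eq:ucb} then gives
\[
\tfrac12w_b(k_{j,m'})\le\tfrac32w_b(r)+\Delta_{\max}\le\tfrac32w_b(r)(1+\Delta_{\max}/\Delta_{\min}).
\]
Hence
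\begin{equation}\label{eq:bal}
r\le C\min_{m'\in M}k_{j,m'}.
\end{equation}

\emph{Step 2: an alternative survives.} Arm $m_j^*$ is not certified. So there is $\nu\in\Theta$ with $\gamma_j(\nu)>0$ and $\theta_bQ(\nu)<\tau$, where $\tau=\tau_b(\gamma_j(\nu))\le C\lambda$. Thus $Q(\nu)\le C\lambda$, and $Q(\nu)\le\tau+(1-\theta_b)Q(\nu)\le\tau+C$.

Let $g=\nu-\mu$ and $h=h(\nu)$. For every real $z$ we have $h_e^2-2h_ez\le(g_e-z)^2$. This is clear if $h_e=g_e$. If $g_e>H$, the left side is at most $(H-z)^2\le(g_e-z)^2$ for $z\le H$, and it is negative for $z>H$. The case $g_e<-H$ is symmetric. Taking $z=W_e(k_e)/k_e$ and summing gives
\begin{equation}\label{eq:LQ}
\Lambda(k,\nu)\le Q(\nu)\le\tau+C .
\end{equation}
Also, by \eqref{eq:n1},
\begin{equation}\label{eq:small}
k_eh_e^2\le k_eg_e^2\le4Q(\nu)+4V_{e,b}\le C\lambda+\Xi .
\end{equation}

\emph{Step 3: from actual counts to free counts.} Cell $e$ contributes
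\[
\delta_e=\tfrac12(k_e-q_e)h_e^2-h_e\big(W_e(k_e)-W_e(q_e)\big)
\]
to $\Lambda(k,\nu)-\Lambda(q,\nu)$. If $k_e>q_e$, then either $q_e=0$ or $e=(j,m_j^*)$. Using \eqref{eq:n1} in the first case and \eqref{eq:n2} in the second,
\[
\delta_e\ge\tfrac14(k_e-q_e)h_e^2-\frac{(W_e(k_e)-W_e(q_e))^2}{k_e-q_e}\ge\tfrac14(k_e-q_e)h_e^2-C\ln\lambda-\Xi .
\]
If $k_e<q_e$, then $e=(i,m_i^*)$ for some user $i$, possibly $j$. By the definition of $k_e$, the difference $q_e-k_e$ is at most twice the number of suboptimal pulls in the first $q_e$ arrivals of $i$. So \eqref{eq:crude} gives
\begin{equation}\label{eq:lost}
q_e-k_e\le C\ln(2+q_e)+\Xi .
\end{equation}
We claim that $|h_e|(q_e-k_e)\le C\ln\lambda+\Xi$, however large $q_e$ is. There are three cases.
\begin{itemize}
\item If $q_e\le\lambda^2$, use \eqref{eq:lost} and $|h_e|\le H$.
\item If $k_e\le q_e/2$, then \eqref{eq:lost} gives $q_e/2\le C\ln(2+q_e)+\Xi$, and hence $q_e\le\Xi$.
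\item Otherwise, \eqref{eq:small} gives $h_e^2\le2(C\lambda+\Xi)/q_e\le2(C+\Xi)/\sqrt{q_e}$. Then $|h_e|\ln(2+q_e)\le\Xi$, and the claim follows from \eqref{eq:lost}.
\end{itemize}
By the claim and \eqref{eq:n3}, $\delta_e\ge-C\ln\lambda-\Xi$ for these cells. Summing over all cells and using \eqref{eq:LQ}, we get a constant $p_0$ such that
\begin{equation}\label{eq:own}
\tfrac14\sum_{m'\in M\setminus\{m_j^*\}}k_{j,m'}h_{j,m'}^2\le\tau+p_0\ln\lambda-\Lambda(q,\nu)+\Xi .
\end{equation}

\emph{Step 4: conclusion.} Since $\gamma_j(\nu)>0$, some arm $m'\ne m_j^*$ has $g_{j,m'}-g_{j,m_j^*}>\Delta_{\min}$. So $|h_{j,m'}|$ or $|h_{j,m_j^*}|$ is at least $\min\{1,\Delta_{\min}/2\}$.

In the first case, \eqref{eq:bal} and \eqref{eq:own} give the required bound on $r$. In the second case, \eqref{eq:small} gives $k_{j,m_j^*}\le C\lambda+\Xi$. Adding \eqref{eq:crude}, we get $2^b-1\le C\lambda_b+\Xi$. Hence $r\le2^{b+1}\le\Xi$. Multiplying by $\Delta_{j,m}$ and summing over $m$ completes the proof.
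\end{proof}

For the next two proofs the noise is Gaussian. Over the cells with $q_e=q_e^{j,b}>0$, let $Z_b=(W_e(q_e)/\sqrt{q_e})_e$. This is a standard Gaussian vector, and $\E e^{|Z_b|^2/4}\le2^{D/2}$. To $b$ and $\nu$ we attach the deterministic quantities $\ell=\ln(2^b\gamma_j(\nu)^2)$ and $s=(\sqrt{q_e}\,h_e(\nu))_e$. The \emph{value} of $(b,\nu)$ is
\begin{equation}\label{eq:value}
\ell-\Lambda(q^{j,b},\nu)=\ell-\tfrac12|s|^2+s\cdot Z_b .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:slack}]
For $u\ge1$, let $S_u$ be the maximum of $X_b'$ over $b\le B$ with $2^u\le\lambda_b<2^{u+1}$, with $S_u=-\infty$ if there is no such $b$. Put $\psi_u=a(u+1)$, so that $a\ln\lambda_b\le\psi_u$ in this range. We have
\[
(S_u+\psi_u)^+\le3(S_u-\psi_u)^++3\psi_u\mathbf 1\{|S_u|\le2\psi_u\}.
\]
Taking maxima over $u$, it suffices to prove $\sum_u\psi_u\PP(|S_u|\le2\psi_u)\le C$. We show that
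\begin{equation}\label{eq:anti}
\PP(|S_u|\le2\psi_u)\le Cu^{3/2}2^{-u/2}.
\end{equation}
Write $L=2^u$. By enlarging $C$, we may assume $L\ge8$ and $2\psi_u\le L/16$. The variable $S_u$ is the supremum of \eqref{eq:value} over a deterministic family of triples $(b,\ell,s)$. Since $\frac12b\ln2\le\ell\le b\ln2$, every triple has $L/4\le\ell\le2L$.

Suppose that some triple has $|s|^2\le L/4$. Its value has mean at least $L/8$ and variance at most $L/4$. Then $\PP(S_u\le2\psi_u)\le e^{-L/128}$, and \eqref{eq:anti} follows.

Suppose instead that all triples have $|s|^2>L/4$. Let $\mathcal G$ be the event that $|Z_b|\le\sqrt L$ for all $b$ in the range. Then $\PP(\mathcal G^c)\le L2^{D/2}e^{-L/4}$. On $\mathcal G$, triples with $|s|>4\sqrt L$ have value at most $-2L<-2\psi_u$.

Partition the remaining triples into at most $CL^{D+2}$ groups. Within a group, $b$ is fixed, $\ell$ varies by at most $1$, and $s$ varies by at most $L^{-1/2}$. Choose one triple from each group, and let $S^\circ$ be the largest of their values. On $\mathcal G$, values within a group differ by at most $1+4+1=6$. So on $\mathcal G$, the event $|S_u|\le2\psi_u$ implies $|S^\circ|\le2\psi_u+6$.

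The chosen values are jointly Gaussian, with variances at least $L/4$. By Lemma~\ref{lem:naz}, $\PP(|S^\circ|\le2\psi_u+6)\le C(\psi_u+1)\sqrt{u/L}$. This proves \eqref{eq:anti}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
(a) Split the supremum in Lemma~\ref{lem:key} according to the two branches of $\tau_b$. Since $\bar p\ge p+p_0$, we have $(p+p_0-p_b)\ln\lambda_b\le(p+p_0)^2$. So the alternatives with $\gamma_j(\nu)<2^{-b/4}$ contribute at most
\[
\max_b\big(X_{j,b}+(p_0-p_b)\ln\lambda_b\big)^+\le(p+p_0)^2+\max_b(X_{j,b}-p\ln\lambda_b)^+ .
\]
The other alternatives contribute at most $\max_b(X_b'+a\ln\lambda_b)^+$, where $a=\max\{p,\,p_0+4D+2\}$. By Lemma~\ref{lem:slack} and $X_b'\le X_{j,b}$, this has expectation at most $C+3\Phi_j^p(T)$.

(b) Let $U$ be the total number of suboptimal pulls of all users up to time $T$, so that $U\le\Reg(T)/\Delta_{\min}$. Fix $j$ and $b$ with $2^b\le N_j(T)$, and write $\lambda=\lambda_b$ and $q=q^{j,b}$. In this part, $k$ is the vector of \emph{all} observation counts just before the $2^b$th arrival of $j$. Each suboptimal pull changes two counts by one, so $\|k-q\|_1\le2U$. By \eqref{eq:n3}, for every $\nu\in\Theta$,
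\begin{equation}\label{eq:transfer}
\Lambda(k,\nu)-\Lambda(q,\nu)\le CU+C\ln\lambda+\Xi .
\end{equation}
By \eqref{eq:unif}, we also have $|Z_b|^2\le8\ln\lambda+\Xi$.

\emph{Step 1: a finite set of alternatives.} We always have $\ell\le\lambda$. If $\ell<0$, the value \eqref{eq:value} is at most $|Z_b|^2/2$. If $|s|^2>4\lambda$, it is at most $\lambda-|s|^2/4+|Z_b|^2\le|Z_b|^2$.

Partition the other $\nu\in\Theta$ into at most $C\lambda^{D+1}$ groups, within which $\ell$ varies by at most $1$ and $s$ by at most $\lambda^{-1/2}$. Values within a group differ by at most $3+|Z_b|\le4+|Z_b|^2$. Let the deterministic set $\mathcal N_b$ contain one member of each group. Then
\begin{equation}\label{eq:net}
X_{j,b}\le\max_{\nu\in\mathcal N_b}\big(\ell-\Lambda(q,\nu)\big)^++4+|Z_b|^2 .
\end{equation}

\emph{Step 2: change of measure.} Let $\mathcal F_b=\{k_{j,m_j^*}\ge2^{b-2}\}$. There is no clipping, so $e^{-\Lambda(k,\nu)}$ is the likelihood ratio $d\PP_\nu/d\PP_\mu$ of the history before the $2^b$th arrival of $j$. The event $\mathcal F_b$ is determined by this history. For $\nu\in\mathcal N_b$, safety and Markov's inequality give
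\[
\E_\mu\big[\mathbf 1_{\mathcal F_b}e^{\ell-\Lambda(k,\nu)}\big]=2^b\gamma_j(\nu)^2\,\PP_\nu(\mathcal F_b)\le4K\lambda^\rho .
\]
Hence $U_b=\mathbf 1_{\mathcal F_b}\max_{\nu\in\mathcal N_b}(\ell-\Lambda(k,\nu))^+$ satisfies $\E e^{U_b}\le C\lambda^{\rho+D+1}$. By \eqref{eq:unif}, $U_b\le(\rho+D+3)\ln\lambda+\Xi$. Combining this with \eqref{eq:transfer} and \eqref{eq:net}, we find $p=p(\rho,D,H)\ge4$ such that, on $\mathcal F_b$,
\begin{equation}\label{eq:low}
X_{j,b}\le p\ln\lambda_b+CU+\Xi .
\end{equation}

\emph{Step 3: the complement of $\mathcal F_b$.} If $b\ge1$ and $\mathcal F_b$ fails, then $U\ge2^b-1-2^{b-2}\ge2^{b-2}$. So $b\ln2\le4U$ outside $\mathcal F_b$, and this also holds for $b=0$. Since $X_{j,b}\le b\ln2+|Z_b|^2/2$, inequality \eqref{eq:low} holds outside $\mathcal F_b$ too.

Thus $\max_b(X_{j,b}-p\ln\lambda_b)^+\le CU+\Xi$. Taking expectations proves (b).

(c) Necessity follows from (b). For sufficiency, apply (a) with $\bar p=p+p_0$. This policy is safe by Proposition~\ref{prop:safe}.

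(d) Take $p$ from (b), apply (a) with $\bar p=\infty$, and sum over $j$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:first}]
(a) Condition on the schedule. Lemma~\ref{lem:key} used neither Gaussian noise nor boundedness of $\Theta$. Define $\eta$ by $1-\eta=(1+\varepsilon/2)/(1+\varepsilon)$. For $q_e=q_e^{j,b}>0$ we have $h_eW_e(q_e)\le\eta q_eh_e^2/2+W_e(q_e)^2/(2\eta q_e)$. So \eqref{eq:n1} gives
\[
\Lambda(q^{j,b},\nu)\ge(1-\eta)I_{j,b}(\nu)-C\ln\lambda_b-\Xi .
\]
Put $y_b=(1+\varepsilon)b\ln2-J_{j,b}$. We have $\tau_b\le b\ln2+C\ln\lambda_b$, and any fixed multiple of $\ln\lambda_b$ is at most $\frac\varepsilon2b\ln2+C$. Lemma~\ref{lem:key} therefore yields $\Reg_j(T)\le\Xi+C\max_by_b^+$, where $2^b\le N_j(T)$.

The sequence $J_{j,b}$ is nonnegative and nondecreasing. So $y_0\le0$ and $y_{b+1}\le y_b+(1+\varepsilon)\ln2$. It follows that $\max_by_b^+\le(1+\varepsilon)\,\#\{b:y_b>0\}$ over the same range of $b$. Now take expectations.

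(b) The policy is also safe for the bounded class $\{\mu,\nu\}$. For that class, Jensen's inequality gives $\Phi_j^p(T)\ge\ln(2^b\gamma_j(\nu)^2)-I_{j,b}(\nu)-p\ln\lambda_b$, with no clipping. Apply Theorem~\ref{thm:main}(b).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:control}]
We may use the same $\varepsilon$ for all arms. Take $H\ge1/\kappa$ for each of the finitely many controls. Choose $\eta\in(0,1)$ such that $1+\varepsilon':=(1-\eta)^2(1+\varepsilon/2)>1$. Let $\gamma_j(\nu)>0$, and pick an arm $m$ with $\nu_{j,m}>\nu_{j,m_j^*}$.

If $|\nu_{j,m_j^*}-\mu_{j,m_j^*}|\ge\eta\Delta_{j,m}$, then $I_{j,b}(\nu)\ge\frac12(2^b-1)\min\{1,\eta\Delta_{\min}\}^2$. This exceeds $(1+\varepsilon')\ln2^b$ for all $b$ beyond a constant.

Otherwise $\nu_{j,m}-\mu_{j,m}\ge(1-\eta)\Delta_{j,m}$, and the control for $m$ gives $\sum_{e\in\mathcal C}h_e^2\ge(1-\eta)^2/\kappa^2$. Clipping does not affect this, because a clipped cell alone contributes $H^2\ge1/\kappa^2$. So $I_{j,b}(\nu)\ge(1+\varepsilon')\ln2^b$ unless the event in \eqref{eq:arr} occurs for $m$.

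Hence $\sum_b\PP(J_{j,b}<(1+\varepsilon')\ln2^b)<\infty$, and Corollary~\ref{cor:first}(a) applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:oracle}]
Every $\nu$ in the class satisfies $\nu_{j,m}-\mu_{j,m}=\sum_{i\in E}a_i(\nu_{i,m}-\mu_{i,m})$. The Cauchy--Schwarz inequality gives the control property. With $\kappa=c/\Delta_{j,m}$ and $\varepsilon=1$, assumption \eqref{eq:kk} makes the $b$th term of \eqref{eq:arr} of order $O(4^{-b})$. Apply Lemma~\ref{lem:control}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:factor}}]
(a) By Lemma~\ref{lem:control}, it suffices to show that \eqref{eq:anchor} defines a $\kappa$-control. Its cells are free because $E\subseteq A_m$. Let $\nu\in\Theta$ have $x=\nu_{j,m}-\mu_{j,m}\ge(1-\eta)\Delta_{j,m}$. Since $\operatorname{rank}\mu\le d$, we have $\mu_{j,m}=\mu_{j,F}G^{-1}\mu_{E,m}$. The block inversion formula then gives
\[
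B=\begin{pmatrix}G&\mu_{E,m}\\ \mu_{j,F}&\nu_{j,m}\end{pmatrix},\qquad
B^{-1}=\begin{pmatrix}G^{-1}&0\\0&0\end{pmatrix}+\frac1x\begin{pmatrix}-v\\1\end{pmatrix}\begin{pmatrix}-a^\top&1\end{pmatrix}.
\]
Thus $\|B^{-1}\|_{\rm op}\le\kappa/(1-\eta)$. The corresponding $(d+1)\times(d+1)$ block of $\nu$ is singular. Its distance from $B$ is therefore at least $(1-\eta)/\kappa$ in operator norm, and hence in Frobenius norm. The squared Frobenius distance is exactly $\sum_{e\in\mathcal C}(\nu_e-\mu_e)^2$.

(b) Let $z=2\overline\mu/\underline\mu$. Consider three modifications of $\mu$.
\begin{enumerate}
\item Choose $i$ with $m_i^*\ne m_j^*$, and replace row $j$ by row $i$ multiplied by $\mu_{j,m_j^*}/\mu_{i,m_j^*}$. Among the free cells, only the catalog cells of $j$ can change.
\item Multiply column $m$ by $z$. Among the free cells, only $A_m\times\{m\}$ changes.
\item Multiply column $m$ by $z$, and divide the rows in $A_m$ by $z$. Among the free cells, only $A_m\times M_0$ changes.
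\end{enumerate}
Each resulting matrix $\nu$ has rank at most $d$, entries in $[0,R]$, and $\gamma_j(\nu)>0$. By Corollary~\ref{cor:first}(b), bounded regret forces $\frac12\sum_eq_e^{j,b}(\nu_e-\mu_e)^2\ge b\ln2-O(\ln\lambda_b)$. So the total free count of the changed cells is $\Omega(b)$. Counts are nondecreasing, which extends the claim from $n=2^b$ to all $n$.

(c) The class is compact, and we use no clipping. The feasible set defining $J^*$ is closed, and it contains the second matrix in the proof of (b). So the minimum exists.

Suppose that $J^*>1$. We first show that $\liminf_bJ_{j,b}/\ln2^b\ge J^*$. If the limit inferior is finite, choose a subsequence attaining it. Along it choose $\nu^b\in\Theta$ with $\gamma_j(\nu^b)>0$ and $I_{j,b}(\nu^b)\le J_{j,b}+1$, and pass to a further subsequence with $\nu^b\to\nu$. The cell $(j,m_j^*)$ has free count $2^b-1$, so $\nu_{j,m_j^*}=\mu_{j,m_j^*}$. Thus $\nu$ is feasible, and its cost is at most the limit inferior.

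Corollary~\ref{cor:first}(a) now bounds the regret of $j$. For a user $i\ne j$, every free cell has $q_e^{i,b}=\Omega(2^b)$, so part (a) bounds her regret.

Suppose that $J^*<1$. Let $\nu$ be a minimizer, and let $m\ne m_j^*$ be an arm with $\nu_{j,m}\ge\mu_{j,m_j^*}$. If equality holds, divide all rows other than $j$ by $1+\eta$ and multiply column $m$ by $1+\eta$, for a small $\eta>0$. This preserves the rank and the entry $(j,m_j^*)$. It also preserves the bound $R$, because $0<\mu_{j,m_j^*}\le R/2$. In either case we obtain $\nu\in\Theta$ with $\gamma_j(\nu)>0$, $\nu_{j,m_j^*}=\mu_{j,m_j^*}$, and cost below $1$. Corollary~\ref{cor:first}(b) with $b=\lfloor\log_2N_j(T)\rfloor$ gives $\E\Reg(T)=\Omega(\ln N_j(T))$.
\end{proof}

\end{document}
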